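# Near-Optimal Lower-level Complexity of Finite-Sum Simple Bilevel Optimization with a Non-convex Upper Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a method must access the lower-level data in simple bilevel optimization over a compact convex set. The upper-level objective is smooth and possibly non-convex. The lower-level objective is a convex average of $n$ smooth functions on $\mathbb R^d$. The goal is a point with lower-level error at most $\epsilon_g$ and Frank–Wolfe gap at most $\epsilon_f$ over the lower-level solution set. For fixed problem constants and small, polynomially related accuracies, we show that the dimension-free number of lower-level queries required is

$$\tilde\Theta\Big(n+\min\Big\{\frac{1}{\epsilon_f\epsilon_g^{2}},\ \frac{\sqrt n}{\epsilon_f\epsilon_g},\ \frac{n^{3/4}}{\epsilon_f^{3/2}\epsilon_g^{1/2}}\Big\}\Big).$$

The lower bound holds for all randomized algorithms, even when the upper-level function is known in full. Hence the $\tilde{\mathcal O}(\sqrt n/\epsilon^2)$ rate of Cao et al. is optimal up to logarithms when $\epsilon_f=\epsilon_g=\epsilon$ and $n\le\epsilon^{-2}$, and access to the convex level alone forces this cost. Our upper bound, which uses projections in a subroutine, improves the known rates when $\epsilon_g\ll\epsilon_f$. In the deterministic case with $\epsilon_g\le\epsilon_f$, it replaces $\epsilon_f^{-1}\epsilon_g^{-1}$ by the near-optimal $\epsilon_f^{-3/2}\epsilon_g^{-1/2}$.

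## 1 Introduction

Simple bilevel optimization selects, among the minimizers of one objective, a point that is good for a second objective. In learning problems both objectives are averages over data, which leads to the *finite-sum simple bilevel problem*

$$\min_{x\in\mathbb R^d} f(x)=\frac1{n_u}\sum_{i=1}^{n_u}f_i(x)\qquad\text{s.t.}\quad x\in\mathcal X_g^*:=\operatorname*{argmin}_{z\in\mathcal Z}\ g(z)=\frac1n\sum_{i=1}^n g_i(z).\tag{1}$$

Here $\mathcal Z$ is compact and convex, all components are smooth, $g$ is convex, and $f$ may be non-convex. One seeks a point with lower-level error at most $\epsilon_g$ and Frank–Wolfe (FW) gap over $\mathcal X_g^*$ at most $\epsilon_f$. The SBCGF method of Cao, Jiang, Abolfazli, Yazdandoost Hamedani and Mokhtari [CJAHM23] achieves this with $\tilde{\mathcal O}(\sqrt n/\epsilon^2)$ queries to each level, where $\epsilon=\min\{\epsilon_f,\epsilon_g\}$.

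This is the usual price of a non-convex finite sum, so it is natural for the upper level. It is less clear why the lower level should pay it. On its own, $g$ can be minimized with $\tilde{\mathcal O}(n+n^{3/4}\epsilon_g^{-1/2})$ queries [All18b]. Moreover, when $f$ is convex and gradients are exact, the two single-level complexities simply add, up to logarithms [ZCXZ24]. We show that this fails for non-convex $f$, and we determine the true cost.

**Table 1.** Lower-level queries for a non-convex upper level. Problem constants, logarithms and an additive $n$ are omitted. Our results hold under the conditions of Theorems 4.3 and 4.8.

| Reference | Setting | Bound | Queries |
|---|---|---|---|
| CG-BiO [JAMH23] | $n=1$ | Upper | $\max\{\epsilon_f^{-2},\ \epsilon_f^{-1}\epsilon_g^{-1}\}$ |
| **This paper** | $n=1$ | Upper and lower | $\min\{\epsilon_f^{-1}\epsilon_g^{-1},\ \epsilon_f^{-3/2}\epsilon_g^{-1/2}\}$ |
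| SBCGF [CJAHM23] | Finite-sum | Upper | $\sqrt n\max\{\epsilon_f^{-2},\ \epsilon_g^{-2}\}$ |
| **This paper** | Finite-sum | Upper and lower | $\min\{\epsilon_f^{-1}\epsilon_g^{-2},\ \sqrt n\,\epsilon_f^{-1}\epsilon_g^{-1},\ n^{3/4}\epsilon_f^{-3/2}\epsilon_g^{-1/2}\}$ |

**Contributions.** Under the assumptions of Section 2.2, we prove the following.

- (Lower bound) Every randomized algorithm needs the number of queries in Table 1, even if it knows $f$ and may query $g_i$ anywhere in $\mathbb R^d$. The hard instances have dimension polynomial in $1/(\epsilon_f\epsilon_g)$. We require each inverse accuracy to exceed a constant times $\log^2(1/(\epsilon_f\epsilon_g))$.
- (Upper bound) A conditional gradient scheme with two kinds of cuts attains this bound with high probability, using $\tilde{\mathcal O}(n_u+\sqrt{n_u}/\epsilon_f^2)$ upper-level queries. It calls a convex solver that projects onto $\mathcal Z$, so it is not projection-free.

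For example, take $n=1$, $\epsilon_f=\epsilon$ and $\epsilon_g=\epsilon^2$. The two levels separately cost $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-1})$, and CG-BiO uses $\mathcal O(\epsilon^{-3})$ queries. The complexity of the bilevel problem is $\tilde\Theta(\epsilon^{-5/2})$.

### 1.1 Related work

**Simple bilevel problems with a non-convex upper level.** Our optimality criterion and the cutting-plane approach come from [JAMH23], and their variance-reduced form comes from [CJAHM23]. The methods of [GSH25] use a cheaper linear minimization oracle at slower rates. Merchav and Sabach [MS26] obtain $\mathcal O(k^{-1/3})$ rates at both levels without compactness, using a normalized FW gap. The works [CJHM25, ACMH26] allow a non-convex lower level and use a different, KKT-type criterion. We know of no earlier lower bound that couples the two accuracies for the criterion used here.

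**Lower bounds for access to constraints.** The closest result is that of Hamaguchi, Marumo and Takeda [HMT26]. They show that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections to find an exactly feasible $\epsilon$-stationary point of a known quadratic. Liu, Lin and Xu [LLX25] treat affine constraints for linear-span methods. In (1), the output may be infeasible, and the FW gap can be negative at infeasible points. Our construction has to exclude all such outputs.

**Single-level lower bounds.** Zhou and Gu [ZG19] obtain $\sqrt n$ and $n^{3/4}$ factors under average smoothness. Peng, Tang and Jia [PTJ26] prove $\Omega(\sqrt n/\epsilon^2)$ for non-convex sums of individually smooth functions. Buzaglo and Kornowski [BK26] give a stochastic lower bound for the FW gap. These results count queries to the objective itself, which is free in our lower bound.

**Techniques.** Weakly biased sign columns with a fixed sum, and a Markov argument over stages, are used in [PTJ26]. Our lower-level function contains Nesterov's quadratic chain [Nes04], with a dead zone as in [WS16]. Valleys that follow a long path are classical in local search [Vav93, HY17]. The main new ingredient is Proposition 4.6. It gives one explicit function for which every nearly feasible, nearly stationary point reveals the end of a path hidden in $g$.

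## 2 Preliminaries

### 2.1 Motivating example

In continual dictionary learning [JAMH23, CJAHM23], $f$ is a non-convex loss on a new task and $g$ is a convex reconstruction error on stored data. A lower-level query revisits one stored example. The current task may be cheap to evaluate while the archive is expensive to read, so we count the two kinds of queries separately. Since $g$ is a squared residual, it is also natural to ask for $\epsilon_g\ll\epsilon_f$.

### 2.2 Assumptions and definitions

Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 2.1.** $\mathcal Z$ is compact and convex, with diameter at most $D$.

**Assumption 2.2.** Each $f_i$ is $L_f$-smooth on $\mathcal Z$, and $\max_{\mathcal Z}f-\min_{\mathcal Z}f\le\Delta$.

**Assumption 2.3.** Each $g_i$ is $L_g$-smooth on $\mathbb R^d$, and $g$ is convex on $\mathbb R^d$.

As in [CJAHM23], the $g_i$ need not be convex. That paper requires smoothness only on $\mathcal Z$. The global form is used by our convex solver, and it makes the lower bound stronger.

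**Definition 2.1.** Let $g^*=\min_{\mathcal Z}g$ and $\mathcal G(x)=\max_{s\in\mathcal X_g^*}\langle\nabla f(x),x-s\rangle$. A point $\hat x\in\mathcal Z$ is *$(\epsilon_f,\epsilon_g)$-optimal* if $\mathcal G(\hat x)\le\epsilon_f$ and $g(\hat x)-g^*\le\epsilon_g$.

A *query* returns the value and gradient of one chosen component at one chosen point. All other computation is free. We use the dimensionless parameters

$$A=\frac{L_fD^2}{\epsilon_f},\qquad B=\frac{L_gD^2}{\epsilon_g},\qquad P=\frac{\Delta}{\epsilon_f},$$

each assumed to be at least $2$, and we set

$$Q=P\min\big\{B^2,\ \sqrt n\,B,\ n^{3/4}\sqrt{AB}\big\}.\tag{2}$$

The minimum changes branch at $B=\sqrt n$ and at $B=\sqrt nA$. The notation $\tilde{\mathcal O}$ hides powers of $\log(ABP/\delta)$, where $\delta$ is the failure probability. The letters $c,C$ denote positive absolute constants that may change from line to line.

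## 3 Algorithms

Throughout the upper-bound analysis, we rescale so that $D=\epsilon_f=\epsilon_g=1$. Then each $f_i$ is $A$-smooth, each $g_i$ is $B$-smooth, and $f$ varies by at most $P$. We start from a near-minimizer $x_0$ of $g$ and keep all iterates below the level $\bar g=g(x_0)+1/2$.

**Linear cut.** When $B\le\sqrt nA$, we cut $\mathcal Z$ with an estimate $\hat g_t(\cdot)$ of the tangent plane of $g$ at $x_t$. This is SBCGF with a retuned stepsize and a separate refresh schedule for each estimator.

**Curved cut.** The analysis of a linear cut needs a stepsize $\gamma=\mathcal O(1/B)$. When $B>\sqrt nA$, we keep $\gamma$ of order $1/A$ and constrain the next iterate directly, through

$$q_t(s)=\frac{g((1-\gamma)x_t+\gamma s)-\bar g}{\gamma}.$$

This function is convex, and its components are only $\gamma B$-smooth. The resulting step combines the improvement function of the method of centers [Hua67] with a contracted subproblem as in [DN23].

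**Algorithm 1.**

1. Find $x_0\in\mathcal Z$ with $g(x_0)\le g^*+1/8$, and compute $\bar g=g(x_0)+1/2$.
2. If $B\le\sqrt nA$, use the linear cut with $\gamma=1/(64\max\{A,B\})$. Otherwise use the curved cut with $\gamma=1/(64A)$.
3. For $t=0,\dots,\lceil 8P/\gamma\rceil$:
   - Update an estimate $\widehat{\nabla f}_t$ of $\nabla f(x_t)$, and let $p_t(s)=\langle\widehat{\nabla f}_t,s-x_t\rangle$.
   - *Linear cut:* update $\hat g_t$, and let $s_t$ minimize $p_t$ over $\{s\in\mathcal Z:\hat g_t(s)\le g(x_0)+1/8\}$. Return $x_t$ if this set is empty or $p_t(s_t)>-1/4$.
   - *Curved cut:* let $s_t$ minimize $\max\{p_t,q_t\}$ over $\mathcal Z$ to within $1/4$. Return $x_t$ if $\max\{p_t(s_t),q_t(s_t)\}>-1/4$.
   - Set $x_{t+1}=(1-\gamma)x_t+\gamma s_t$.

The estimators and the solver are supplied by the next two lemmas.

## 4 Complexity analysis

We first bound the cost of Algorithm 1. We then describe the hard instances and state the lower bound. Proofs are in the appendix.

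### 4.1 Upper bound

The first lemma is a lazy version of the SPIDER estimator [FLLZ18].

**Lemma 4.1.** *Let $\Psi$ be the average of $n$ vector-valued maps $\Psi_i$ that are $L$-Lipschitz on $\mathcal Z$, with $L\ge1$. Let $x_0,\dots,x_N\in\mathcal Z$ be chosen adaptively, with $\|x_{t+1}-x_t\|\le\gamma\le1/(32L)$. With probability $1-\delta$, one can estimate every $\Psi(x_t)$ online to within $1/16$, using $\mathcal O(n+N\gamma L\min\{\sqrt n,L\}\log(2N/\delta))$ component evaluations.*

**Lemma 4.2.** *With probability $1-\delta$, a convex average of $n$ $L$-smooth functions on $\mathbb R^d$ can be minimized over $\mathcal Z$ to within $1/8$ using $\mathcal O((n+n^{3/4}\sqrt L)\log(L+2)\log(2/\delta))$ queries. If $\|\widehat{\nabla f}_t-\nabla f(x_t)\|\le1/16$, then with probability $1-\delta$ the curved-cut subproblem can be solved using $\tilde{\mathcal O}(n+n^{3/4}\sqrt{\gamma B})$ lower-level queries.*

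**Theorem 4.3 (Upper bound).** *Suppose Assumptions 2.1–2.3 hold. With probability $1-\delta$, Algorithm 1 returns an $(\epsilon_f,\epsilon_g)$-optimal point using $\tilde{\mathcal O}(n+Q)$ lower-level queries and $\tilde{\mathcal O}(n_u+PA\min\{\sqrt{n_u},A\})$ upper-level queries.*

### 4.2 Hard instances

**Hidden paths.** The layered graph $\mathsf L(K,\ell)$ has a root $o=(0,0^\ell)$ and layers $\{k\}\times\{0,1\}^\ell$ for $1\le k\le K$. Its arcs are

$$(k-1,a_1\dots a_\ell)\to(k,a_2\dots a_\ell a),\qquad a\in\{0,1\}.$$

Each node has at most two predecessors and two successors. A *path* $\pi=(\pi_1,\dots,\pi_K)$ follows arcs from $\pi_0=o$. If $\pi$ is uniformly random and $k\ge j+\ell$, then $\pi_k$ is uniform on its layer and independent of $\pi_1,\dots,\pi_j$.

A *box* is a random function from questions to answers. Two laws of boxes are *$(T,\delta)$-close* if the acceptance probability of every adaptive test with at most $T$ questions differs by at most $\delta$ between them.

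**Lemma 4.4.** *Let $K\ge\ell$, and let $\pi$ be a uniformly random path in $\mathsf L(K,\ell)$. Given $\pi$, place independent boxes at the non-root nodes, with one law on $\pi$ and another law off $\pi$. Suppose these laws are $(T,\delta)$-close, for an integer $T\ge0$. In each round, an algorithm selects at most $S$ nodes and then asks one question at each. If $N\le\lfloor K/\ell\rfloor(T+1)/2$, the probability that it selects $\pi_K$ within $N$ rounds is at most $2(\ell\delta+NS2^{-\ell})$.*

Our basic boxes are columns $\xi\in[-1,1]^n$, which answer question $i$ with $\xi_i$.

**Lemma 4.5.** *For $b\in[n^{-1/2},1]$ and $\delta\in(0,1)$, there are $(\lfloor\delta^2/(64b^2)\rfloor,\delta)$-close laws $\mathcal D_0,\mathcal D_1$ on $[-1,1]^n$ such that $\frac1n\sum_i\xi_i$ always equals $0$ under $\mathcal D_0$ and is always at least $b$ under $\mathcal D_1$.*

**The upper level.** Fix positive integers $J,w,\ell$ and put $K=Jw$. Let $\mathcal V$ be the set of non-root nodes of $\mathsf L(K,\ell)$. Let $\mathcal B$ be the ball of radius $4$ about the origin of $\mathbb R^{J+12}$, and define

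$$\mathcal S=\Big\{x\in\mathbb R^{\mathcal V}:x\ge0,\ \sum_\nu x_\nu\le30\Big\},\qquad\mathcal S_\pi=\{x\in\mathcal S:x_\nu=0\text{ for all }\nu\notin\pi\}.$$

**Proposition 4.6.** *There are absolute constants $c_0,\theta\in(0,1)$ with the following property. For all $J,w,\ell$, there is a $C^2$ function $F(z,x)$ satisfying $|F|\le CJ$ and $\|\nabla^2F\|\le C(J+w)$ on $\mathcal B\times\mathcal S$, such that for every path $\pi$ and every $(z,x)\in\mathcal B\times\mathcal S$, the two conditions*

$$\sum_{\nu\notin\pi}(x_\nu-\theta/w)_+^2\le\theta^2/w,\tag{3}$$

$$\max_{(z',x')\in\mathcal B\times\mathcal S_\pi}\langle\nabla F(z,x),(z-z',x-x')\rangle\le c_0\tag{4}$$

*imply $x_{\pi_K}\ge2/3$.*

The function $F$ does not depend on $\pi$, so it can be given to the algorithm. Its domain has constant diameter however long the path is.

**The lower level.** We now enforce (3) with a finite sum in which it is costly to test whether $\nu\in\pi$. Attach a copy of $\mathsf L(m,\ell)$ to each $\nu\in\mathcal V$, with a variable $u_{\nu\alpha}$ for each node $\alpha$ in layers $1,\dots,m-1$. Put $u_{\nu o}=x_\nu/\sqrt m$, and put $u_{\nu\alpha}=0$ in layer $m$. For each non-root node $\alpha$, define

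$$r_{\nu\alpha}=\sum_{\alpha'\to\alpha}u_{\nu\alpha'}-u_{\nu\alpha}.$$

The full variable is $v=(z,x,u)$. Its domain is

$$\mathcal Z_0=\mathcal B\times\mathcal S\times\{u\ge0:\|u\|\le30\},$$

which lies in the ball of radius $50$.

Draw $\pi$ uniformly, and for each $\nu$ draw an independent uniform path $\pi^\nu$ in its copy of $\mathsf L(m,\ell)$. Given these paths, draw independent columns $\xi^{\nu\alpha}$, from $\mathcal D_1$ if $\alpha\in\pi^\nu$ and from $\mathcal D_0$ otherwise. There is one exception: *if $\nu\in\pi$, the column at the last node of $\pi^\nu$ is drawn from $\mathcal D_0$.* Set

$$\varphi_i(v)=\sum_{\nu,\alpha}\xi_i^{\nu\alpha}(r_{\nu\alpha}-r_0)_+^2,\qquad r_0=\frac{\theta}{wm^{3/2}}.$$

**Lemma 4.7.** *There are $C$-smooth functions $g_i^0$ on the whole space that equal $\varphi_i$ on $\mathcal Z_0$ and have a convex average $g^0$. Moreover:*

*(i) For each $(z,x)\in\mathcal B\times\mathcal S_\pi$, there is a $u$ with $(z,x,u)\in\mathcal Z_0$ and $g^0(z,x,u)=0$.*

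*(ii) On $\mathcal Z_0$, we have $g^0(v)\ge bm^{-2}\sum_{\nu\notin\pi}(x_\nu-\theta/w)_+^2$.*

*(iii) A query to $g_i^0$ at any point can be answered from at most $S=\lceil(600/r_0)^2\rceil$ entries $\xi_i^{\nu\alpha}$, whose indices $(\nu,\alpha)$ depend only on that point.*

The outer path has $Jw$ nodes, each inner path has $m$ nodes, and testing one column costs about $b^{-2}$ queries. Two applications of Lemma 4.4 show that these three costs multiply, up to logarithms.

### 4.3 Lower bound and consequences

**Theorem 4.8 (Lower bound with a known upper level).** *There are absolute constants $c,C>0$ such that the following holds for every $n\ge1$. Suppose that $\Delta\le L_fD^2$ and $\min\{P,B\}\ge C\log^2(AB)$. Consider a randomized algorithm that is given $f$ and $\mathcal Z$ and makes at most $N$ lower-level queries. If it returns an $(\epsilon_f,\epsilon_g)$-optimal point with probability at least $2/3$ on every instance of dimension at most $(AB)^C$ satisfying Assumptions 2.1–2.3, then*

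$$N\ge c\Big(n+\frac{Q}{\log^9(AB)}\Big).$$

If $\Delta>L_fD^2$, one can apply the theorem with $\Delta$ replaced by $L_fD^2$. Under its hypotheses, Theorems 4.3 and 4.8 match up to logarithms. If also $n_u\le n$ and $A\le B$, the upper-level count in Theorem 4.3 is dominated, so the *total* query complexity is $\tilde\Theta(n+Q)$ as well.

For fixed problem constants and $\epsilon_f=\epsilon_g=\epsilon$, the bound reads $n+\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\}$. Thus SBCGF is near-optimal when $n\le\epsilon^{-2}$. The accelerated dependence $\epsilon_g^{-1/2}$ becomes available only once $\epsilon_g\lesssim\epsilon_f/\sqrt n$.

**Remark 4.1 (Bounded noise).** The instances behind the term $Q$ have $0\in\mathcal Z$, $g_i(0)=0$ and $\nabla g_i(0)=0$. They therefore satisfy the noise assumptions of [CJAHM23] with $\sigma_g=2L_gD$ and $\sigma_l=L_gD^2$. Taking $n\ge B^2$ and sampling components uniformly shows that the stochastic rate $\tilde{\mathcal O}(\epsilon^{-3})$ in that paper is also near-optimal. Only the additive term $n$ uses large noise.

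**Remark 4.2 (Convex components).** If every $g_i$ is required to be convex, the same proof gives $\tilde\Omega(P\min\{B,\sqrt{nAB}\})$ under the hypotheses of Theorem 4.8. The curved cut attains this rate when $B\ge nA$; see Appendix D.2. We do not claim a matching upper bound for this subclass when $B<nA$.

# Appendix

## A Supporting lemmas

### A.1 Proof of Lemma 4.1

Update the estimate only once every $\lfloor1/(32L\gamma)\rfloor$ steps, at points $y_0=x_0,y_1,\dots$. There are at most $64N\gamma L$ updates after the first, and $\|y_j-y_{j-1}\|\le1/(32L)$. Reusing an estimate between updates adds an error of at most $1/32$.

Let $k=\lceil\min\{\sqrt n,L\}\rceil$ and $\Lambda=\lceil C\log(2N/\delta)\rceil$. Compute $\Psi(y_0)$ exactly. For $j\ge1$, proceed as follows, with fresh uniform indices $i$.

- If $k$ divides $j$ and $n\le k^2$, restart from the exact value $\Psi(y_j)$.
- If $k$ divides $j$ and $n>k^2$, then $k\ge L$. Restart from $\Psi(y_0)$ plus the mean of $k^2\Lambda$ differences $\Psi_i(y_j)-\Psi_i(y_0)$.
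- Otherwise, add the mean of $k\Lambda$ differences $\Psi_i(y_j)-\Psi_i(y_{j-1})$ to the previous estimate.

The amortized cost is $\mathcal O(k\Lambda)$ per update. The error at $y_j$ is a sum of martingale differences. Their squared norm bounds add up to at most $4/\Lambda$ for the last restart, and to at most $k^2\Lambda(16k\Lambda)^{-2}\le1/\Lambda$ for the later updates. By Proposition E.1 and a union bound, all these errors are at most $1/32$ with probability $1-\delta$. ∎

### A.2 Proof of Lemma 4.2

Let $\varphi$ be the convex average. Pick any $\bar s\in\mathcal Z$, and let $s^0$ minimize $\langle\nabla\varphi(\bar s),\cdot\rangle$ over $\mathcal Z$. Smoothness and convexity give $\varphi(s^0)\le\min_{\mathcal Z}\varphi+L/2$.

Apply Proposition E.2 from $s^0$, with the regularizer equal to $\frac1{16}\|s-s^0\|^2$ on $\mathcal Z$ and $+\infty$ elsewhere. By Markov's inequality, a run truncated after $\mathcal O((n+n^{3/4}\sqrt L)\log(L+2))$ queries has regularized error at most $1/16$ with probability at least $1/2$. Its error for $\varphi$ is then at most $1/8$. Repeat $\mathcal O(\log(2/\delta))$ times and keep the output with the smallest exact value. This proves the first claim.

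For the second claim, drop the index $t$. Let $e=q-p$ and $\mathrm{OPT}=\min_{\mathcal Z}\max\{p,q\}$. On $\mathcal Z$, smoothness of $f$ gives $|p|\le P+A$. Also $q\ge-1/\gamma=-64A$, so $e\ge-(P+65A)$.

For $\lambda\in[0,1]$, the function $p+\lambda e$ is a convex average of $\gamma B$-smooth functions, and it is at most $\max\{p,q\}$. The first claim therefore yields $s_\lambda\in\mathcal Z$ with

$$p(s_\lambda)+\lambda e(s_\lambda)\le\mathrm{OPT}+1/8.$$

We evaluate $e(s_\lambda)$ with $n$ further queries. If $e(s_0)\le0$, return $s_0$. If $e(s_1)\ge0$, return $s_1$. Otherwise, $\mathcal O(\log(P+A))$ bisection steps find $\lambda<\lambda'$ with

$$\lambda'-\lambda\le\frac1{8(P+65A)},\qquad e(s_\lambda)>0\ge e(s_{\lambda'}).$$

Choose $\alpha\in[0,1]$ with $\alpha e(s_\lambda)+(1-\alpha)e(s_{\lambda'})=0$. By convexity, both $p$ and $q$ at the point $\alpha s_\lambda+(1-\alpha)s_{\lambda'}$ are at most

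$$\alpha p(s_\lambda)+(1-\alpha)p(s_{\lambda'})\le\mathrm{OPT}+\tfrac18+(\lambda'-\lambda)(1-\alpha)|e(s_{\lambda'})|\le\mathrm{OPT}+\tfrac14 .$$

A union bound over the solver calls completes the proof. ∎

### A.3 Proof of Lemma 4.4

Let $M=\lfloor K/\ell\rfloor$. For $0\le j\le M$, let $\tau_j$ be the first round in which some $\pi_k$ with $k\ge j\ell$ is selected. These times are nondecreasing in $j$. For $j<M$, define the event

$$\mathcal E_j=\{\tau_{j+1}\le\min(\tau_j+T,N)\}.$$

Given $\pi$, we can decide $\mathcal E_j$ by running the algorithm until round $\min\{\tau_{j+1},\tau_j+T,N\}$, and stopping before that round's questions are answered. This procedure never asks a box $\pi_k$ with $k\ge(j+1)\ell$. It asks each box $\pi_k$ with $j\ell<k<(j+1)\ell$ at most $T$ questions.

Replace the boxes $\pi_k$ with $k>j\ell$, one at a time, by boxes with the off-path law. By closeness, this changes $\Pr(\mathcal E_j)$ by at most $\ell\delta$ in total. After the replacement, the law of the transcript depends on $\pi$ only through $\pi_1,\dots,\pi_{j\ell}$. Each selected node in a layer $k\ge(j+1)\ell$ then equals $\pi_k$ with probability $2^{-\ell}$. Hence, in the original experiment,

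$$\Pr(\mathcal E_j)\le\ell\delta+NS2^{-\ell}.$$

If $\pi_K$ is selected within $N$ rounds, then $\tau_M\le N\le M(T+1)/2$. At most $M/2$ of the differences $\tau_{j+1}-\tau_j$ can then exceed $T$, so at least $M/2$ of the events $\mathcal E_j$ occur. Markov's inequality gives the claim. ∎

### A.4 Proof of Lemma 4.5

Let $T=\lfloor\delta^2/(64b^2)\rfloor$. If $T=0$, use the all-zeros and all-ones columns. Otherwise $b\le1/8$, $n\ge64$ and $T\le n/64$.

Put $n'=2\lfloor n/2\rfloor$ and $e=\lceil bn/2\rceil\le bn$. Arrange $n'$ signs uniformly at random, with $n'/2$ plus signs under $\mathcal D_0$ and $n'/2+e$ plus signs under $\mathcal D_1$. Append a zero if $n$ is odd. The two means are $0$ and $2e/n\ge b$.

Suppose $t<T$ signs have been read. An unread sign is positive with conditional probability $p_0\in[1/3,2/3]$ under $\mathcal D_0$. Under $\mathcal D_1$ this probability is $p_1=p_0+e/(n'-t)\le p_0+2b$. The Kullback–Leibler divergence of one answer is thus at most

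$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le18b^2.$$

By the chain rule and Pinsker's inequality, the transcripts have total variation distance at most $3b\sqrt T\le\delta$. ∎

### A.5 Proof of Lemma 4.7

Every row and column of the linear map $v\mapsto r$ has absolute sum at most $3$, so this map has norm at most $3$. Hence $\varphi_i$ is $18$-smooth. It vanishes at the origin together with its gradient. The average $\varphi$ of the $\varphi_i$ is convex and nonnegative, because every column has nonnegative mean.

Let $\zeta$ be a fixed smooth function of $\|v\|$ that equals $1$ for $\|v\|\le100$ and $0$ for $\|v\|\ge200$. Then $\zeta\varphi_i$ is $C_1$-smooth for an absolute constant $C_1$. Define

$$g_i^0=\zeta\varphi_i+C_1(\|v\|-50)_+^2.$$

The added term is convex and $2C_1$-smooth, and it vanishes on $\mathcal Z_0$. Its Hessian is at least $C_1I$ where $\|v\|\ge100$. So $g^0$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, and it is convex.

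(i) Put $u_{\nu\alpha}=x_\nu/\sqrt m$ on the first $m-1$ nodes of $\pi^\nu$, and $u_{\nu\alpha}=0$ elsewhere. Then $\|u\|\le\|x\|\le30$. Every residual whose column was drawn from $\mathcal D_1$ is zero.

(ii) Let $\nu\notin\pi$. All $m$ columns along $\pi^\nu$ have mean at least $b$. Since $u\ge0$, telescoping shows that their residuals sum to at least $x_\nu/\sqrt m$. By Jensen's inequality, they contribute at least

$$bm\,(x_\nu m^{-3/2}-r_0)_+^2=bm^{-2}(x_\nu-\theta/w)_+^2.$$

(iii) No entry matters if $\|v\|\ge200$. Otherwise $\|r\|\le600$, and only the entries with $r_{\nu\alpha}>r_0$ matter. ∎

## B Proof of Theorem 4.3

We obtain $\widehat{\nabla f}_t$ from Lemma 4.1 with $L=A$. For the linear cut, we also apply the lemma to

$$\Psi_i(y)=\big(\nabla g_i(y),\ g_i(y)+\langle\nabla g_i(y),x_0-y\rangle\big).$$

Between $y,y'\in\mathcal Z$, the second entry changes by at most $\frac B2\|y-y'\|^2+B\|y-y'\|$. So $\Psi_i$ is $2B$-Lipschitz. The vector $\Psi(x_t)$ lists the slope of the tangent plane of $g$ at $x_t$ and the value of that plane at $x_0$. Its estimate defines an affine function $\hat g_t$ with

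$$|\hat g_t(s)-g(x_t)-\langle\nabla g(x_t),s-x_t\rangle|\le1/8\qquad\text{for all }s\in\mathcal Z.\tag{5}$$

By a union bound, we may assume that all estimates and solver calls are accurate.

**Improvement in one step.** Suppose $g(x_t)\le\bar g$. We claim the following.

- If the algorithm returns $x_t$, then $p_t(s)>-1/2$ for all $s\in\mathcal X_g^*$.
- Otherwise, $p_t(s_t)\le-1/4$ and $g(x_{t+1})\le\bar g$.

For the linear cut, (5) and convexity show that the cut contains $\mathcal X_g^*$. This gives the first statement. For the second, smoothness and (5) give

$$g(x_{t+1})\le(1-\gamma)g(x_t)+\gamma\big(g(x_0)+\tfrac14\big)+\tfrac12B\gamma^2\le\bar g.$$

For the curved cut, convexity gives $q_t(s)\le g^*-\bar g\le-1/2$ on $\mathcal X_g^*$. If the algorithm returns, then $\max\{p_t,q_t\}>-1/2$ throughout $\mathcal Z$, which gives the first statement. Otherwise both $p_t(s_t)$ and $q_t(s_t)$ are at most $-1/4$, which gives the second.

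**Correctness.** Every completed step satisfies

$$f(x_{t+1})\le f(x_t)+\gamma\big(-\tfrac14+\tfrac1{16}+\tfrac12A\gamma\big)\le f(x_t)-\gamma/8.$$

So the algorithm returns after at most $8P/\gamma$ steps. Its output satisfies $\mathcal G(x_t)\le1/2+1/16$ and $g(x_t)-g^*\le5/8$.

**Query counts.** Lemma 4.1 gives the stated upper-level count. For the linear cut, it also gives $\tilde{\mathcal O}(n+PB\min\{\sqrt n,B\})$ lower-level queries. This is $\tilde{\mathcal O}(n+Q)$, because $B\le\sqrt nA$.

For the curved cut, Lemma 4.2 and $B>\sqrt nA$ give

$$\tilde{\mathcal O}\big(PA(n+n^{3/4}\sqrt{B/A})\big)=\tilde{\mathcal O}\big(Pn^{3/4}\sqrt{AB}\big)=\tilde{\mathcal O}(Q).$$

Initialization costs $\tilde{\mathcal O}(n+n^{3/4}\sqrt B)$ queries. This is also $\tilde{\mathcal O}(n+Q)$, since $n^{3/4}\sqrt B$ is at most each of $n+B^2$, $n+\sqrt nB$ and $n^{3/4}\sqrt{AB}$. ∎

## C Proof of Proposition 4.6

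The variable $z$ acts as a clock. We start from a convex quadratic in $z$ and dig a valley along a long curve. The position $t$ along the curve selects a window of $\mathcal O(w)$ layers, inside which mass at a node rewards mass at its neighbors. The valley slopes forward when the window is occupied and backward when it is empty.

We use absolute constants $\eta,R,\rho,c_0,\theta$, chosen in this order. The constant $R$ is large and the others are small. The constants $c,C$ in (6)–(12) do not depend on these five.

### C.1 A long curve in the unit ball

Let $\phi(t)=\exp(-1/t-1/(4-t))$ on $(0,4)$, and let $\phi=0$ elsewhere. Define a smooth curve of unit vectors in $\ell_2(\mathbb Z)$ by

$$\psi_j(t)=\phi(t-j)\Big/\Big(\sum_k\phi(t-k)^2\Big)^{1/2}.$$

Then $\psi_j(t)>0$ exactly when $t-4<j<t$, and $\psi(t+1)$ is a shift of $\psi(t)$.

Let $H$ multiply coordinate $j$ by $j+5$, and put $\mu(t)=\langle H\psi(t),\psi(t)\rangle\in(t+1,t+5)$. The derivative $\mu'(t)$ is the covariance of $j$ and $2(\log\phi)'(t-j)$ under the weights $\psi_j(t)^2$. It is positive, because $\log\phi$ is strictly concave and at least three weights are positive. By periodicity, $c\le\mu'\le C$.

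Fix a smooth odd function $\lambda$ with $\lambda'>0$ on $(-1,1)$ and $\lambda=1$ on $[1,\infty)$. Set $\Gamma=\lambda\psi$. Then $\Gamma(0)=0$, each derivative of $\Gamma$ is bounded, and

$$\|\Gamma(t)-\Gamma(t')\|\ge c\min\{|t-t'|,1\}.\tag{6}$$

To prove (6), consider $\psi$ first. If $|t-t'|\ge4$, the supports are disjoint. Otherwise,

$$c|t-t'|\le|\mu(t)-\mu(t')|=\Big|\sum_j(j-t)\big(\psi_j(t)^2-\psi_j(t')^2\big)\Big|\le16\|\psi(t)-\psi(t')\|.$$

Thus $\psi$ satisfies (6). Since $\psi$ is a nonnegative unit vector, $\Gamma$ is injective. Also $\Gamma'=\lambda'\psi+\lambda\psi'\ne0$, because the summands are orthogonal and not both zero. Compactness now gives (6) on $[-6,6]$. If $|t|>6$, then either the supports are disjoint or $\lambda(t')=\lambda(t)=\pm1$, and (6) holds again.

Suppose $z$ is within a small absolute distance $\rho_0$ of the curve. By (6), all $t$ with $\|z-\Gamma(t)\|\le\rho_0$ lie in an interval of length $\mathcal O(\rho_0)$. On this interval, $\frac12\|z-\Gamma(t)\|^2$ has second derivative

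$$\|\Gamma'\|^2-\langle z-\Gamma,\Gamma''\rangle\in\big[\tfrac12\|\Gamma'\|^2,\ 2\|\Gamma'\|^2\big].$$

So $z$ has a unique nearest point $\Gamma(t(z))$. By the implicit function theorem, $t(z)$ is smooth, with first and second derivatives bounded by $C$. Writing $y=z-\Gamma(t(z))$, we have

$$y\perp\Gamma',\qquad\nabla\|y\|^2=2y,\qquad\nabla t=\omega\,\Gamma'/\|\Gamma'\|^2\quad\text{with }\omega\in[1/2,2].\tag{7}$$

Finally, let $E(t)=\frac12\langle H\Gamma,\Gamma\rangle$, so that $E'=\lambda(\lambda'\mu+\lambda\mu'/2)$. The factor in parentheses is positive on $[0,\infty)$ and periodic on $[1,\infty)$. Hence there is an absolute constant $t_1\in(0,1)$ such that, for all $t\ge-t_1$,

$$E'(t)\text{ has the sign of }t,\qquad c\min\{|t|,1\}\le|E'(t)|\le C.\tag{8}$$

### C.2 The function $F$

Fix the following smooth functions.

- $h$ is nondecreasing, with $h=0$ on $(-\infty,1/3]$ and $h=1$ on $[2/3,\infty)$.
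- $\beta$ takes values in $[0,1]$, equals $1$ on $[2,6]$, and vanishes outside $(1,7)$.
- $a_0$ vanishes on $(-\infty,-t_1]$, satisfies $0\le a_0'\le1$, and has $a_0'=1$ on $[-t_1/2,\infty)$.

Put $a(t)=a_0(t)(1-h(t-J-7))$. Then $a'\le1$ everywhere. On $[-t_1/2,J+7]$, we have $a'=1$ and $c(t+5)\le a(t)\le t+5$.

**Checkpoints.** For $1\le j\le J$, let $V_j(x)$ be the sum of $h(x_\nu)$ over layer $jw$. Let $V_j=1$ for $j\le0$, and $V_j=0$ for $j>J$. Define

$$V(t,x)=\sum_j\psi_j(t-2)^2\,V_j(x).$$

Only indices $j\in(t-6,t-2)$ contribute to $V$ or to $\partial_tV$. In particular, $V=1$ for $t\le3$ and $V=0$ for $t\ge J+6$. On $\mathcal S$, at most $90$ coordinates exceed $1/3$. So $V$ and its first two derivatives are bounded by $C$.

**Arc rewards.** Give layer $k$ the scale

$$s_k=\max\{1/w,\ 2^{-\operatorname{dist}(k,w\mathbb Z)}\}.$$

Checkpoint layers have scale $1$, and adjacent scales differ by a factor of at most $2$. Any $w$ consecutive scales sum to at most $4$.

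Put $x_o=1$, and let $p_\nu=x_\nu/s_k$ for $\nu$ in layer $k$. Let $\sigma(p)=1-(1-p)_+^3$. This function is concave and nondecreasing, with $\sigma(0)=0$ and $\sigma(p)\le\min\{1,3p\}$. For an arc $e$ that enters layer $k(e)$ and has endpoints $\nu,\nu'$, define

$$\Phi_e(x)=s_{k(e)}\,\sigma(p_\nu)\sigma(p_{\nu'}),\qquad\Phi(t,x)=\sum_e\beta\big(t-k(e)/w\big)\Phi_e(x).$$

For either ordering of the endpoints,

$$\Phi_e\le6x_\nu\,\sigma(p_{\nu'}).\tag{9}$$

Thus $\Phi$, $|\partial_t\Phi|$ and $|\partial_t^2\Phi|$ are at most $C$ on $\mathcal S$. Since $0\le\partial_{x_\nu}\Phi_e\le6\sigma(p_{\nu'})$, the squared norms of $\nabla_x\Phi$ and $\nabla_x\partial_t\Phi$ are at most $C(1+\sum_\nu\sigma(p_\nu))\le Cw$. Each row of $\nabla_x^2\Phi$ has at most five nonzero entries, each of size $\mathcal O(w)$. Also, $\Phi=0$ for $t\le1$ and for $t\ge J+7$.

**The valley.** Index the coordinates of $z$ by $I=\{-4,\dots,J+7\}$, so that $\langle Hz,z\rangle\ge\|z\|^2$. For $\rho<\rho_0$, define

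$$W(t,x)=a(t)\big(\eta+RV(t,x)\big)+\eta\,\Phi(t,x),\qquad\chi=(1-\|y\|^2/\rho^2)_+^3,$$

$$F(z,x)=\tfrac12\langle Hz,z\rangle-\chi\,W(t(z),x).$$

The second term is taken to be zero when $z$ is at distance at least $\rho$ from the curve. The function $F$ is $C^2$. The estimates above give $|F|=\mathcal O(J)$ and $\|\nabla^2F\|=\mathcal O(J+w)$ on $\mathcal B\times\mathcal S$.

The depth $W$ vanishes unless $t\in(-t_1,J+8)$. For such $t$, the vectors $\Gamma$, $\Gamma'$ and $y$ lie in $\mathbb R^I$. Writing $W_t=\partial_tW$, we get

$$\nabla_zF=Hz-\chi W_t\nabla t+\kappa y,\qquad\kappa=6\chi^{2/3}W/\rho^2\ge0.\tag{10}$$

### C.3 The gap in $x$

**Lemma C.1.** *Let $x\in\mathcal S$ satisfy (3), with $\theta\le1/6$ and $\eta\le1$. Fix $t$, and let $U=\max_k\partial W/\partial x_{\pi_k}$. Then $U\ge0$ and*

$$\max_{x'\in\mathcal S_\pi}\langle\nabla_xW,x'-x\rangle\ge U-C\theta.\tag{11}$$

*If moreover $V(t,x)>0$, $U<\eta/10$ and $x_{\pi_K}<2/3$, then $V(t,x)=1$ and $\partial_tV(t,x)=0$.*

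*Proof.* All entries of $\nabla_xW$ are nonnegative, and $\max_{x'\in\mathcal S_\pi}\langle\nabla_xW,x'\rangle=30U$. We now bound $\langle\nabla_xW,x\rangle$.

The entry at $\pi_k$ can be positive only if $x_{\pi_k}\le s_k$ and $(t-7)w-1<k<(t-1)w$. This range contains at most $7w$ layers, whose scales sum to at most $28$. So the nodes on $\pi$ contribute at most $28U$.

For $\nu\notin\pi$, condition (3) gives $x_\nu\le2\theta\le1/3$, and hence $h(x_\nu)=h'(x_\nu)=0$. Concavity of $\sigma$ gives $x_\nu\partial_{x_\nu}\Phi_e\le\Phi_e$. So the contribution of $\nu$ is at most the sum of $\Phi_e$ over its at most four arcs. There are two cases.

- If $x_\nu\le2\theta/w$, then $\sigma(p_\nu)\le6\theta$. By (9), $\Phi_e\le36\theta x_{\nu'}$, where $\nu'$ is the other endpoint. All such nodes together contribute at most $36\theta\cdot4\cdot31$.
- If $x_\nu>2\theta/w$, then $x_\nu\le(2w/\theta)(x_\nu-\theta/w)^2$. By (3), these nodes have total mass at most $2\theta$. By (9), they contribute at most $48\theta$.

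This proves (11).

For the second claim, let $\mathcal K$ be the set of $k\in\{0,\dots,K\}$ with $k/w\in[t-6,t-2]$. Suppose adjacent $k,k'\in\mathcal K$ had $p_{\pi_k}\ge1/3$ and $p_{\pi_{k'}}<2/3$. The arc between these nodes has $\beta=1$, so

$$U\ge\eta\cdot\tfrac12\,\sigma(1/3)\,\sigma'(2/3)=\tfrac{19}{162}\eta>\eta/10,$$

a contradiction. Hence, if one $k\in\mathcal K$ has $p_{\pi_k}\ge1/3$, then every $k\in\mathcal K$ has $p_{\pi_k}\ge2/3$, provided that $\mathcal K$ has at least two elements.

Since $V(t,x)>0$, some $j\in(t-6,t-2)$ with $j\le J$ has $V_j(x)>0$.

- If $j\le0$, then $\mathcal K$ is empty or contains $0$, and $p_o=1$.
- If $j\ge1$, then $jw\in\mathcal K$ and $p_{\pi_{jw}}>1/3$, because nodes off $\pi$ contribute nothing to $V_j$. The arc entering $\pi_{jw}$ has $\beta=1$. Applying the last display to this arc in both directions gives first $p_{\pi_{jw-1}}\ge2/3$ and then $p_{\pi_{jw}}\ge2/3$.

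In both cases, every $k\in\mathcal K$ has $p_{\pi_k}\ge2/3$, even when $\mathcal K$ is a singleton. Since $x_{\pi_K}<2/3$, we have $K\notin\mathcal K$. So all integers in $(t-6,t-2)$ are smaller than $J$, and each of them has $V_j(x)=1$. As $\sum_j\psi_j^2\equiv1$, the claim follows. ∎

### C.4 The gap in $z$

Suppose that (3) and (4) hold but $x_{\pi_K}<2/3$. We derive a contradiction.

The gap in (4) is the sum of a $z$-part and an $x$-part. The $z$-part satisfies

$$4\|\nabla_zF\|+\langle\nabla_zF,z\rangle\ge2\|\nabla_zF\|,$$

because either $\|z\|\le2$ or $\nabla_zF=Hz$. The $x$-part is zero outside the tube of radius $\rho$. Inside the tube, it is at least $\chi(U-C\theta)$ by (11). Choose $\theta$ so that $C\theta\le c_0$. Then $\|\nabla_zF\|\le c_0$, and inside the tube also $\chi U\le2c_0$. We take $c_0<\rho/4$.

**Step 1: $z$ lies in the valley.** Suppose $z$ is outside the tube, or $t\notin(-t_1,J+8)$. Then $\nabla_zF=Hz$. Moreover $\|z\|\ge\rho$: in the first case because the curve passes through the origin, and in the second because $\|z\|\ge\lambda(t_1)-\rho$. This contradicts $\|\nabla_zF\|\le c_0$. So (10) applies.

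By the supports of $\Gamma$ and $\Gamma'$, we have $\|H\Gamma\|\le t+5$ and $\|(H-t)\Gamma'\|\le5\|\Gamma'\|$. Since $y\perp\Gamma'$,

$$\langle Hz,\Gamma'\rangle=E'(t)+\langle y,(H-t)\Gamma'\rangle.$$

Taking the inner product of (10) with $\Gamma'$ therefore gives

$$|E'(t)-\omega\chi W_t|\le C\rho.\tag{12}$$

**Step 2: the window is not empty.** If $t\le-t_1/2$, then $W_t=(\eta+R)a'\ge0$ while $E'\le-c$. If $V(t,x)=0$, then $t>3$ and $\partial_tV=0$, so $W_t=\eta(a'+\partial_t\Phi)\le C\eta$ while $E'\ge c$. Both cases contradict (12) when $\eta$ and $\rho$ are small.

Hence $V(t,x)>0$ and $-t_1/2<t<J+6$. It follows that

$$c'(t+5)\le W\le C'(t+5).\tag{13}$$

Here and below, $c'$ and $C'$ are positive constants that depend only on $\eta$ and $R$.

**Step 3: $R/2\le W_t\le2R$.** For $t\le1$, we have $W_t=\eta+R$.

For $t>1$, the vector $\Gamma$ has unit length and is orthogonal to $\Gamma'$. The inner product of (10) with $\Gamma$ gives

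$$c_0\ge(t+1)-\rho(t+5)-\kappa\rho.$$

So $\kappa\rho\ge(t+5)/4$, and (13) yields $\chi\ge c'\rho^{3/2}$. For small enough $c_0$, this implies $U\le2c_0/\chi<\eta/10$. Lemma C.1 now gives

$$W_t=\eta+R+\eta\,\partial_t\Phi\in[R/2,2R].$$

**Step 4: $z$ is not near the curve.** If $\|y\|\le\rho/2$, then $\chi\ge27/64$, and so $\omega\chi W_t\ge R/10$. For large $R$, this contradicts (8) and (12).

**Step 5: $z$ is not near the rim.** It remains to treat $\|y\|>\rho/2$. The inner product of (10) with $y/\|y\|$ gives

$$c_0\ge-(t+5)+\kappa\rho/2.$$

By (13), $\chi\le C'\rho^{3/2}$. Then (12) and Step 3 give $|E'(t)|\le C'\rho$, and (8) gives $|t|\le C'\rho$. Since $\Gamma(0)=0$, for small $\rho$ we have

$$\langle y,z\rangle=\|y\|^2+\langle y,\Gamma(t)-t\Gamma'(t)\rangle\ge\|y\|\,(\rho/2-Ct^2)\ge0.$$

Also $\|z\|\ge\|y\|$, because the origin lies on the curve. The inner product of (10) with $z/\|z\|$ now gives

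$$c_0\ge\|z\|-C'\chi\ge\rho/2-C'\rho^{3/2}\ge\rho/4.$$

This contradicts $c_0<\rho/4$ and proves Proposition 4.6. ∎

## D Proof of Theorem 4.8

### D.1 General components

**Scaling.** Define

$$\mathcal Z=\frac D{100}\mathcal Z_0,\qquad f(v)=\frac{\epsilon_f}{c_0}F\Big(\frac{100v}D\Big),\qquad g_i(v)=\frac{\epsilon_gwm^2}{b\theta^2}\,g_i^0\Big(\frac{100v}D\Big),$$

where $F$ ignores $u$ and all $f_i$ equal $f$. Recall that $P\le A$. By Proposition 4.6 and Lemma 4.7, there is an absolute constant $c_1\in(0,1)$ such that Assumptions 2.1–2.3 hold whenever

$$J\le c_1P,\qquad w\le c_1A,\qquad wm^2/b\le c_1B.\tag{14}$$

By Lemma 4.7, $g^*=0$. Undo the scaling of an $(\epsilon_f,\epsilon_g)$-optimal point. The resulting point satisfies (3) by Lemma 4.7(ii), and it satisfies (4) by Lemma 4.7(i). Hence $x_{\pi_K}\ge2/3$. At most $45$ coordinates of a point in $\mathcal S$ are this large. So a successful algorithm produces a list of at most $45\le S$ nodes that contains $\pi_K$.

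**Parameters.** Let $\ell=\lceil C_2\log(AB)\rceil$ and $B'=c_1B/\ell^2$, where $C_2$ is an absolute constant fixed below. Choose

$$J=\lfloor c_1P\rfloor,\quad b=\max\{n^{-1/2},1/B'\},\quad w=\lfloor\min\{c_1A,bB'\}\rfloor,\quad m=\ell\big\lfloor\sqrt{bB'/w}\big\rfloor.$$

The hypothesis of the theorem gives $J\ge\ell$ and $B'\ge1$. So $b\le1$, $w\ge1$, $m\ge\ell$, and (14) holds.

Apply Lemma 4.5 with $\delta_0=1/(100\ell^2)$, and put

$$T_0=\Big\lfloor\frac{\delta_0^2}{64b^2}\Big\rfloor,\qquad T_1=\Big\lfloor\frac m\ell\cdot\frac{T_0+1}2\Big\rfloor,\qquad T_2=\Big\lfloor\Big\lfloor\frac K\ell\Big\rfloor\frac{T_1+1}2\Big\rfloor.$$

Since $J,w\le A$ and $m,1/b\le B$, the numbers $T_1,T_2,S$ are bounded by a power of $AB$ that does not depend on $C_2$. Fix $C_2$ so that

$$\max\{T_1,T_2\}\,S\,2^{-\ell}\le\frac1{100\ell}.$$

The dimension is $\mathcal O(Km4^\ell)$, which is polynomial in $AB$.

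**Inner paths.** Treat the columns attached to $\nu$ as a single box. A question consists of an index $i$ and at most $S$ nodes $\alpha$, and the answer lists the entries $\xi_i^{\nu\alpha}$. Given $\pi$, these boxes are independent, and the law of each depends only on whether $\nu\in\pi$.

Couple the two laws so that they share $\pi^\nu$ and every column except the one at the last node of $\pi^\nu$. A test sees identical answers until it selects that node. Apply Lemma 4.4 to $\mathsf L(m,\ell)$ under the law for $\nu\notin\pi$. The test selects that node within $T_1$ questions with probability at most

$$2(\ell\delta_0+T_1S2^{-\ell})\le\frac1{25\ell}.$$

So the two laws are $(T_1,1/(25\ell))$-close.

**Outer path.** By Lemma 4.7(iii), each lower-level query can be simulated by one round that asks at most $S$ of these boxes. The function $f$ and the set $\mathcal Z$ are not random. We count the final list of nodes as one more round. By Lemma 4.4, an algorithm with $N<T_2$ queries succeeds with probability at most

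$$2\big(\tfrac1{25}+\tfrac1{100}\big)=\tfrac1{10}$$

over the random instance. Therefore $N\ge T_2$, and

$$N+1\ \ge\ c\,\frac{Jw}{\ell}\cdot\frac m\ell\cdot\frac1{\ell^4b^2}\ \ge\ \frac{cP}{\ell^5}\min\Big\{\frac{\sqrt{AB'}}{b^{3/2}},\ \frac{B'}b\Big\}.$$

If $b=1/B'$, the minimum equals $B'^2$. Otherwise it equals $\min\{n^{3/4}\sqrt{AB'},\sqrt nB'\}$. In both cases, $N+1\ge cQ/\ell^9$.

**The term $n$.** Take $\mathcal Z=[0,D]$ and $f=0$. Let one uniformly random component be $\pm4n\epsilon_gx/D$, with a fair sign, and let the others be zero. The two signs have disjoint sets of $\epsilon_g$-optimal points. The success probability is thus at most $1/2+N/(2n)$, which forces $N\ge n/3$. In particular $N\ge1$, and combining the two bounds proves the theorem. ∎

### D.2 Convex components

We justify Remark 4.2. For $b\in[1/n,1]$, let $\mathcal D_0$ be the zero column, and let $\mathcal D_1$ be a uniformly random $0/1$ column with $\lceil bn\rceil\le2bn$ ones. By a union bound, these laws are $(\lfloor\delta/(2b)\rfloor,\delta)$-close. All coefficients are now nonnegative, so the argument of Appendix A.5 shows that every $g_i^0$ is convex.

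Repeat Appendix D.1 with $b=\max\{1/n,1/B'\}$ and $T_0=\lfloor\delta_0/(2b)\rfloor$. This gives

$$N+1\ \ge\ c\,\frac{Jwm}{\ell^4b}\ \ge\ \frac{cP}{\ell^3}\min\{B',\sqrt{nAB'}\}.$$

Conversely, use the second part of Proposition E.2 in the proof of Lemma 4.2. The curved cut then costs $\tilde{\mathcal O}(PA(n+\sqrt{nB/A}))$ lower-level queries, including initialization. When $B\ge nA$, this is $\tilde{\mathcal O}(P\sqrt{nAB})$. ∎

## E Quoted results

**Proposition E.1** ([Pin94, Theorem 3.5]). *Let $\zeta_1,\dots,\zeta_N$ be martingale differences in a Euclidean space, with $\|\zeta_j\|\le c_j$ almost surely. Then for every $r>0$,*

$$\Pr\Big(\Big\|\sum_j\zeta_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_jc_j^2}\Big).$$

**Proposition E.2** ([All18b, Theorem 1, in the composite setting of Section 2.1]; [All18a]). *Let $\varphi$ be a convex average of $n$ $L$-smooth functions on $\mathbb R^d$. Let $\psi$ be a proper, closed, $\sigma$-strongly convex regularizer whose proximal map is available. For $\zeta\in(0,1/2)$, Katyusha X reduces the expected optimality gap of $\varphi+\psi$ to $\zeta$ times its initial value, using*

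$$\mathcal O\big((n+n^{3/4}\sqrt{L/\sigma})\log(1/\zeta)\big)$$

*component gradients in expectation. If every component is convex, Katyusha does the same using $\mathcal O\big((n+\sqrt{nL/\sigma})\log(1/\zeta)\big)$ component gradients.*
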